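# Linear rank of Handelman and Lasserre hierarchies for Max-Cut on random graphs of large constant degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Max-Cut on a random $d$-regular graph and on the random graph $G(n,d/n)$. For every $\epsilon>0$ and every sufficiently large fixed $d$, we prove that with high probability the Handelman and Lasserre bounds remain at least $\big(\frac12+\frac{1-\epsilon}{\sqrt d}\big)|E|$ for linearly many levels. Up to $\epsilon$, this is the value of the first Lasserre level, while the maximum cut is about $\big(\frac12+\frac{0.7632}{\sqrt d}\big)|E|$. Hence both hierarchies have rank $\Theta(n)$ on these graphs, and branch-and-bound on the variables with low-level bounds needs exponentially many leaves.

*Keywords:* Polynomial optimization, Handelman hierarchy, Lasserre hierarchy, Max-Cut, Random graphs

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes. Max-Cut is the problem

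$$\mathrm{OPT}=\max_{x\in\{0,1\}^n}p_G(x),\qquad p_G(x):=\sum_{uv\in E}(x_u+x_v-2x_ux_v). \tag{1}$$

The Handelman hierarchy [8] gives upper bounds $p_t^{\rm han}$ on (1) by linear programming. The Lasserre hierarchy [15] gives stronger bounds $p_t^{\rm las}$ by semidefinite programming. The *rank* of a hierarchy on $G$ is the first level $t$ at which its bound equals OPT.

Park and Hong [19] showed that the Handelman rank is $2$ on bipartite graphs and reaches $n$ on odd complete graphs. They also proved $p_t^{\rm han}\le\frac nt\mathrm{OPT}$, which is informative only for $t\ge n/2$. We ask what the rank is on a typical sparse graph, and how much of the error survives when $t$ is a small multiple of $n$.

Let $G$ be a random $d$-regular graph with $d$ large and fixed. Its maximum cut contains a fraction of about $\frac12+0.7632/\sqrt d$ of the edges [9]. The smallest adjacency eigenvalue certifies only about $\frac12+1/\sqrt d$ [10]. Bandeira et al. [1] gave evidence that no efficient algorithm certifies a better constant.

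For the Lasserre hierarchy, this was proved at the first level by Montanari and Sen [17], and at the second by Mohanty, Raghavendra and Xu [16]. We know of no such result at higher levels. For the dense analogue, the Sherrington–Kirkpatrick model, Ghosh et al. [11] reached level $n^c$ for a small constant $c$. For linear relaxations, Charikar et al. [5] proved a gap close to $2$ at level $n^c$. O'Donnell and Schramm [18] showed that a gap of that size disappears at a larger, still sublinear, level.

Lower bounds at linear levels are known for parity constraints [12,20] and, more generally, for constraints that support a pairwise independent distribution [3,2,14]. They pass by reductions to specially built Max-Cut instances. They do not apply to random graphs, since a pairwise independent distribution cuts an edge with probability at most $1/2$.

We prove that for every $\epsilon>0$ there are $d_0$ and $C$ such that, for each fixed $d\ge d_0$, with high probability

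$$p_t^{\rm han}\ \ge\ p_t^{\rm las}\ \ge\ \Big(\frac12+\frac{1-\epsilon}{\sqrt d}\Big)|E|\qquad\text{for all } 2\le t\le n/d^{C}. \tag{2}$$

The same holds for $G(n,d/n)$. For the Lasserre hierarchy, both the constant $1$ in the numerator and the linear dependence on $n$ are best possible.

The proof has two parts. First, we weaken pairwise independence to the condition that correlations vanish exactly after a bounded number of steps, and show that this suffices for a Lasserre lower bound. Second, we construct a distribution of this kind that nearly attains the eigenvalue bound.

The use of local distributions on closed sets follows [3,2,14]. Our closure is defined by a predimension as in [13], and the expansion in Lemma 3.2 is of the loop series type [6]. Positive semidefiniteness is proved in [2,14] by local orthogonalization. We prove it by showing that the moment matrix stays nonsingular along a deformation. The covariance structure in Section 4 imitates the Gaussian waves of [7,17]. The idea of planting a Boolean approximate eigenvector inside the spectrum appears in [1].

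Section 2 recalls the two hierarchies. Section 3 proves the general lower bound, and Section 4 applies it to Max-Cut on locally sparse graphs. Section 5 derives (2) and its consequences for rank, error and branch-and-bound.

## 2. Handelman and Lasserre hierarchies

Let $H_t$ be the cone generated by products of at most $t$ factors of the form $x_v$ or $1-x_v$. Let $\Sigma_t$ be the cone of functions on $\{0,1\}^n$ that are sums of squares of polynomials of degree at most $t$. Define

$$p_t^{\rm han}=\inf\{\lambda\mid\lambda-p_G\in H_t\},\qquad p_t^{\rm las}=\inf\{\lambda\mid\lambda-p_G\in\Sigma_t\}.$$

On $\{0,1\}^n$, each generator of $H_t$ equals its own square. Therefore $\mathrm{OPT}\le p_t^{\rm las}\le p_t^{\rm han}$. Both bounds are nonincreasing in $t$ and exact at $t=n$ [19].

A *pseudo-expectation of level $t$* is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2t$ on $\{0,1\}^n$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le t$. Any such functional satisfies

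$$p_t^{\rm las}\ge\tilde{\mathbb E}p_G. \tag{3}$$

By a *random graph of degree $d$* we mean either a uniformly random simple $d$-regular graph or $G(n,d/n)$. "With high probability" refers to $n\to\infty$ with $d$ fixed. The following results are used only for comparison with our lower bound.

**Theorem 2.1** (*Dembo, Montanari and Sen [9]; Friedman [10]; Montanari and Sen [17]*). *Let $P_*\approx0.7632$ be the Parisi constant. For every $\epsilon>0$ and every sufficiently large $d$, a random graph of degree $d$ satisfies, with high probability,*

$$\mathrm{OPT}\le\Big(\frac12+\frac{P_*+\epsilon}{\sqrt d}\Big)|E|,\qquad p_1^{\rm las}\le\Big(\frac12+\frac{1+\epsilon}{\sqrt d}\Big)|E|.$$

## 3. Pseudo-expectations from nilpotent rules

Let $\Omega$ be a finite set with an involution $y\mapsto\bar y$. Let $\pi$ be a strictly positive probability distribution on $\Omega$ with $\pi(\bar y)=\pi(y)$. Define the operator $J$ on $L^2(\pi)$ by $(Jg)(y)=g(\bar y)$.

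A *rule* of arity $r\ge2$ is an exchangeable distribution on $\Omega^r$ whose coordinates have law $\pi$. Write the law of two coordinates as

$$\pi(y)\pi(y')\,\big(1+M(y,y')\big).$$

We also denote by $M$ the operator on $L^2(\pi)$ with this kernel. It is self-adjoint and annihilates constants. The rule is *$L$-nilpotent* if $(JM)^L=0$. Pairwise independence is the case $M=0$.

For a set $X$ of nodes, let $e(X)$ be the number of edges with both ends in $X$. A graph is *$(\gamma,N)$-sparse* if

$$e(X)\le(1+\gamma)(|X|-1)\qquad\text{whenever }1\le|X|\le N. \tag{4}$$

Throughout this section we fix an $L$-nilpotent rule of arity $r$, and put $\gamma=1/(15L)$. We also fix $N\ge20/\gamma^2$ and a $(\gamma,N)$-sparse graph with maximum degree at most $r-1$. By (4), every cycle has more than $L$ nodes.

Attach a pendant edge to every node. Its free end is not regarded as a node, and pendant edges are not counted in $e(X)$. Let $E(X)$ be the set of all edges, pendant or not, with an end in $X$.

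Each edge $e$ carries a variable $y_e\in\Omega$. One end of $e$, chosen arbitrarily, reads it as $y_e$, and the other end reads it as $\bar y_e$. Let $y_{v,e}$ be the reading at $v$. The symbol $\mathbb E$ denotes expectation when all variables are independent with law $\pi$.

For a node $v$, take the marginal of the rule on $\deg(v)+1$ coordinates. Let $f_v$ be its density with respect to the product of copies of $\pi$, evaluated at the readings at $v$. For a set $A$ of nodes, define

$$\mathbb E_A\,g=\mathbb E\Big[g\prod_{v\in A}f_v\Big].$$

Every function $g$ of the variables has a unique orthogonal decomposition $g=\sum_Sg_S$. Here $g_S$ depends only on the edges in $S$ and has mean zero in each of them separately. For $f_v$ we have

$$f_{v,\emptyset}=1,\qquad f_{v,\{e\}}=0,\qquad f_{v,\{e,e'\}}=M(y_{v,e},y_{v,e'}). \tag{5}$$

Let $\mathcal P_t$ be the span of the functions that depend on at most $t$ edges.

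Put $\varphi(X)=(1+2\gamma)|X|-e(X)$. A set $A$ with $|A|\le N$ is *closed* if $\varphi(B)\ge\varphi(A)$ for all $B\supseteq A$ with $|B|\le N$.

**Lemma 3.1.** *Every set $X$ with $|X|\le N$ lies in a closed set of size at most $2|X|/\gamma$. The empty set and every pair of adjacent nodes are closed.*

**Proof.** By (4), $\varphi(B)\ge\gamma|B|+1+\gamma$ when $1\le|B|\le N$. Let $A$ minimize $\varphi$ among the supersets of $X$ of size at most $N$. Then $A$ is closed, and $\gamma|A|\le\varphi(A)\le\varphi(X)\le2|X|$.

The empty set has $\varphi=0$. An adjacent pair has $\varphi=1+4\gamma$, and $\varphi(B)\ge1+4\gamma$ when $3\le|B|\le N$. □

The next lemma says that conditioning on a closed set does not raise the degree.

**Lemma 3.2.** *Let $A$ be closed, let $A\subseteq B$ with $|B|\le N$, and let $h$ depend only on a set $T$ of edges. Define*

$$h'=\mathbb E\Big[h\prod_{v\in B\setminus A}f_v\ \Big|\ (y_e)_{e\in E(A)}\Big].$$

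*Then $h'\in\mathcal P_{|T|}$. If $h=1$, then $h'=1$.*

**Proof.** By linearity we may assume that $h$ is a product of functions of single edges. The factors belonging to $E(A)$ can be taken outside the expectation. So we may also assume $T\cap E(A)=\emptyset$.

Expand each $f_v$ into its orthogonal components. A term of the expansion selects a set $I_v$ of edges at each $v\in B\setminus A$. Fix a term whose conditional expectation is not zero, and call $v$ *active* if $I_v\ne\emptyset$. By (5), an active node has $|I_v|\ge2$.

Call an edge of $I_v$ a *leg* if it belongs to $E(A)$. Call it a *link* if it is neither a leg nor a member of $T$. We have two restrictions.

(i) A link in $I_v$ also belongs to $I_w$, where $w\in B\setminus A$ is its other end. Otherwise integrating its variable gives zero.

(ii) There is no path of $L$ nodes, each with $|I_v|=2$, in which consecutive nodes are joined by links. Indeed, integrating these $L-1$ links gives the kernel of $MJM\cdots JM=J(JM)^L=0$.

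Join two active nodes $v,w$ if $vw\in I_v\cap I_w$, and let $X$ be a connected component of the resulting graph. Suppose it has $m$ edges, and that the sets $I_v$, $v\in X$, contain $a$ legs and $\tau$ members of $T$. We claim that

$$a\le\tau\quad\text{and}\quad\tau\ge1. \tag{6}$$

Suppose not, so that either $a\ge\tau+1$ or $a=\tau=0$. Put $k=m+a-|X|$. Since $X$ is connected, $a\le k+1$. By (i), an edge that occurs in only one set $I_v$ is a leg or a member of $T$. Hence

$$\Delta:=\sum_{v\in X}(|I_v|-2)\le2m+a+\tau-2|X|=2k-(a-\tau).$$

If $a\ge\tau+1$, then $\tau\le k$ and $\Delta\le2k-1$. If $a=\tau=0$, then $\Delta\le2k$. In both cases

$$\Delta\le2k,\qquad a+2\tau+3\Delta\le9k.$$

At most $\Delta$ nodes of $X$ have $|I_v|\ge3$, and their sets $I_v$ have total size at most $3\Delta$. The remaining nodes, together with the links between them, form disjoint paths of fewer than $L$ nodes each. This follows from (ii), since every cycle has more than $L$ nodes.

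Each of these paths has two ends. An end is a leg, a member of $T$, or a link to a node with $|I_v|\ge3$. A member of $T$ accounts for at most two ends. So there are at most $(a+2\tau+3\Delta)/2$ paths, and

$$|X|\le2k+\tfrac92Lk\le7Lk.$$

In particular $k\ge1$. Adding $X$ to $A$ adds at least $m+a$ edges, so

$$\varphi(A\cup X)-\varphi(A)\le2\gamma|X|-k\le(14\gamma L-1)k<0.$$

This contradicts the closedness of $A$ and proves (6).

Each member of $T$ is counted in at most one component. Thus the term has at most $|T|$ legs, and its conditional expectation depends only on them. If $T=\emptyset$, then (6) shows that there is no active node, so only the constant term remains. □

With $A$, $B$ and $h$ as in the lemma, every function $g$ of the edges in $E(A)$ satisfies

$$\mathbb E_B[gh]=\mathbb E_A[gh'],\qquad\mathbb E_B\,g=\mathbb E_A\,g. \tag{7}$$

Call a set of edges *covered* if it lies in $E(A)$ for some closed $A$ with $|A|\le N/2$. For a function $g$ of these edges, put $\tilde{\mathbb E}g=\mathbb E_Ag$. Two choices $A$ and $A'$ give the same value, by (7) with $B=A\cup A'$.

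Subsets of covered sets are covered. Hence the formula $\tilde{\mathbb E}g=\sum_S\tilde{\mathbb E}g_S$ extends $\tilde{\mathbb E}$ linearly to the span of all such functions. Taking $A=\emptyset$ gives $\tilde{\mathbb E}1=1$.

**Theorem 3.3.** *Let $1\le t\le\gamma^2N/20$. Then $\tilde{\mathbb E}$ is defined on $\mathcal P_{2t}$, and $\tilde{\mathbb E}q^2\ge0$ for every $q\in\mathcal P_t$.*

**Proof.** By Lemma 3.1, any $2t$ edges lie in $E(A)$ for a closed set $A$ of size at most $4t/\gamma\le N/2$. This proves the first assertion.

For $0\le\theta\le1$, mix the given rule, with weight $\theta$, and the product distribution, with weight $1-\theta$. The mixture has operator $\theta M$, so it is $L$-nilpotent. Its densities are $1-\theta+\theta f_v$. Let $\tilde{\mathbb E}^\theta$ be the corresponding functional.

The closed sets do not depend on $\theta$. Hence the symmetric bilinear form $(q,q')\mapsto\tilde{\mathbb E}^\theta[qq']$ on $\mathcal P_t$ is continuous in $\theta$. At $\theta=0$ it is the inner product $\mathbb E[qq']$, which is positive definite. We will show that it is nonsingular for every $\theta<1$. It is then positive definite for all $\theta<1$, and positive semidefinite at $\theta=1$.

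Fix $\theta<1$ and drop it from the notation, so that every $f_v$ is strictly positive. Suppose $q\in\mathcal P_t$ is nonzero and $\tilde{\mathbb E}[qq']=0$ for all $q'\in\mathcal P_t$.

Choose $S$ maximal under inclusion subject to $q_S\ne0$, and let $X$ be the set of nodes incident with $S$. Choose a closed set $A\supseteq X$ with $|A|\le4t/\gamma$. For each $T$ with $q_T\neq0$, choose a closed set $B_T$ that contains $A$ and an end of each edge of $T$. By Lemma 3.1 we can arrange

$$|B_T|\le\frac2\gamma\Big(\frac{4t}\gamma+t\Big)\le\frac{10t}{\gamma^2}\le\frac N2.$$

Apply Lemma 3.2 and (7) to each $q_T$, and sum over $T$. We obtain a function $q_A\in\mathcal P_t$, depending only on $E(A)$, such that

$$\tilde{\mathbb E}[gq]=\mathbb E_A[g\,q_A]\qquad\text{for every function } g \text{ of } E(A). \tag{8}$$

Taking $g=q_A$ gives $\mathbb E_A[q_A^2]=0$. As the densities are positive, $q_A=0$. Thus the left side of (8) vanishes for every such $g$, whatever its degree.

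Now take $g=q_S/\prod_{v\in X}f_v$. Then

$$\tilde{\mathbb E}[gq]=\sum_{T:\,q_T\neq0}\mathbb E\Big[q_S\,q_T\prod_{v\in B_T\setminus X}f_v\Big].$$

None of the remaining densities depends on an edge of $S$. So a term vanishes unless $T\supseteq S$, and by maximality only $T=S$ remains. Therefore

$$\tilde{\mathbb E}[gq]=\mathbb E[q_S^2]\cdot\mathbb E\prod_{v\in B_S\setminus X}f_v>0,$$

a contradiction. □

## 4. Application to Max-Cut

We now construct a nilpotent rule of arity $r=d+1$ that favors cut edges. Fix an integer $R\ge2$ and a number $0<\kappa<1$, and put $\rho=1/\sqrt r$. Asymptotic notation in this section refers to $d\to\infty$ with $R$ and $\kappa$ fixed.

A *state* is a pair $s=(\ell,\sigma)$ of a height $\ell\in\{1,\dots,R\}$ and a sign $\sigma\in\{-1,1\}$. Let $\Omega$ be the set of ordered pairs $y=(s,s')$ of states, with $\bar y=(s',s)$. For $s=(\ell,\sigma)$ and $s'=(\ell',\sigma')$, define

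$$\pi(y)=\frac{1-\rho R\,\sigma\sigma'\,\mathbf 1[\,|\ell-\ell'|=1\,]}{4R^2}.$$

This is positive for large $d$, and it tends to the uniform distribution. Under $\pi$ the state $s$ is uniform, the two heights are independent, and reversing both signs preserves probabilities.

Let $a_i=\sqrt R\,\sigma\,\mathbf 1[\ell=i]$ for $1\le i\le R$. A direct computation gives

$$\langle a_i,a_j\rangle=\mathbf 1[i=j],\qquad\langle a_i,Ja_j\rangle=-\rho\,\mathbf 1[\,|i-j|=1\,]. \tag{9}$$

So the sequence $a_1,Ja_2,a_3,Ja_4,\dots$ has a tridiagonal Gram matrix, and its span is orthogonal to the image of that span under $J$. Apply the Gram–Schmidt process to this sequence and to its image. We obtain orthonormal functions $u_1,\dots,u_R,w_1,\dots,w_R$ such that

$$w_i=Ju_i,\qquad a_i=\alpha_iu_i+\beta_iw_{i-1}. \tag{10}$$

Here $\alpha_1=1$ and $\beta_1=0$, while $\beta_i=-\rho/\alpha_{i-1}$ and $\alpha_i=\sqrt{1-\beta_i^2}$ for $i\ge2$. Functions with an index outside $\{1,\dots,R\}$ are zero. Note that $\alpha_i\to1$, and $d\beta_i^2\to1$ for $i\ge2$.

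Write $g\otimes h$ for the operator $q\mapsto\langle h,q\rangle g$. Let $\Pi_0$ be the orthogonal projection onto the mean-zero functions of $\ell$. Define

$$\Pi=\Pi_0+\sum_{i=1}^Ra_i\otimes a_i,\qquad D=\sum_{i=2}^R\beta_i^2\,w_{i-1}\otimes w_{i-1},\qquad M=\kappa^2(\Pi-D). \tag{11}$$

Thus $\Pi$ is the projection onto the mean-zero functions of $s$. The small correction $D$ cancels the terms $w_{i-1}\otimes w_{i-1}$ of $\Pi$.

**Lemma 4.1.** *We have $(JM)^{2R}=0$. Moreover, regarding $\sigma$ as a function on $\Omega$,*

$$\langle M\sigma,JM\sigma\rangle=-2\kappa^4\Big(1-\frac1R\Big)\rho+O(\rho^2).$$

**Proof.** The functions $u_i$ and $w_i$ change sign when both signs are reversed, so they are orthogonal to all functions of the heights. From (10) and (11),

$$JMu_i=\kappa^2(\alpha_i^2w_i+\alpha_i\beta_iu_{i-1}),\qquad JMw_i=\kappa^2\alpha_{i+1}\beta_{i+1}w_{i+1}\quad(i<R),$$

and $JMw_R=0$. Hence $JM$ maps each member of the list $u_R,\dots,u_1,w_1,\dots,w_R$ into the span of the later members.

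On the orthogonal complement of this list, $JM=\kappa^2J\Pi_0$. Its range consists of mean-zero functions of $\ell'$. These are annihilated by $M$, since the heights are independent. This proves the first assertion.

Next, $\sigma=R^{-1/2}\sum_ia_i$, so (9) gives $\langle\sigma,J\sigma\rangle=-2\rho(1-1/R)$. The second assertion follows from $M\sigma=\kappa^2(\sigma-D\sigma)$ and $\|D\|=O(\rho^2)$. □

It remains to show that $M$ is the operator of a rule. For this we need integer vectors with prescribed moments.

**Lemma 4.2.** *Let $\mathcal K$ be a compact set of positive definite $k\times k$ matrices. For all large $r$, all $K\in\mathcal K$ and all $b\in\mathbb R^k$, there is a random vector in $\mathbb Z^k$ with mean $b$ and covariance $rK$ that is always within distance $O(\sqrt r)$ of $b$. The constants depend only on $\mathcal K$.*

**Proof.** Round the coordinates of $b$ independently and without bias to neighboring integers. The result has a diagonal covariance matrix $K_0$ with entries at most $1/4$. For large $r$, the matrix $K-K_0/r$ lies in a fixed compact set $\mathcal K'$ of positive definite matrices.

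The convex cone generated by the matrices $zz^T$, $z\in\mathbb Z^k$, is dense in the positive semidefinite cone. So each positive definite matrix is interior to a simplex with vertices in that convex cone. By compactness, a fixed finite list of nonzero integer vectors $z_j$ suffices for all of $\mathcal K'$. Write

$$K-K_0/r=\sum_jc_jz_jz_j^T,\qquad c_j\ge0.$$

Taking traces shows that the $c_j$ are bounded.

Let $\xi_j$ be symmetric random variables with values in $\{0,\pm\lceil\sqrt{rc_j}\,\rceil\}$ and variance $rc_j$, independent of each other and of the rounding. Adding $\sum_j\xi_jz_j$ to the rounded vector gives the result. □

**Lemma 4.3.** *For all large $d$, there is a rule of arity $r=d+1$ whose operator is the $M$ of (11).*

**Proof.** On the mean-zero functions, consider

$$Q=I-\kappa^2(\Pi+dD).$$

By (10), the operator $\Pi+dD$ is within $o(1)$ in norm of the orthogonal projection $\Pi_0+\sum_iu_i\otimes u_i+\sum_{i<R}w_i\otimes w_i$. Hence, for large $d$,

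$$\tfrac12(1-\kappa^2)I\preceq Q\preceq I. \tag{12}$$

Choose a uniformly random state $s_0$. Let $P$ be the distribution on $\Omega$ that equals $\pi$ conditioned on $s=s_0$ with probability $\kappa$, and equals $\pi$ otherwise. Averaged over $s_0$, the distribution $P$ is $\pi$. For a mean-zero function $g$, the average over $s_0$ of $\big(\sum_yP(y)g(y)\big)^2$ is $\kappa^2\langle g,\Pi g\rangle$.

Fix $y_0\in\Omega$. The functions $g_y=\mathbf 1_y-\pi(y)$, $y\ne y_0$, form a basis of the mean-zero functions. By (12), and since $\pi$ tends to the uniform distribution, the matrix $K=(\langle g_y,Qg_{y'}\rangle)$ stays in a compact set of positive definite matrices.

Given $s_0$, Lemma 4.2 provides random integers $\nu_y$, $y\ne y_0$, with means $rP(y)$ and covariance $rK$. Choose $\nu_{y_0}$ so that $\sum_y\nu_y=r$. Each $\nu_y$ is at least $r(1-\kappa)\pi(y)-O(\sqrt r)$, and is therefore nonnegative for large $d$.

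List each $y\in\Omega$ exactly $\nu_y$ times, in uniformly random order, to obtain $Y_1,\dots,Y_r$. This sequence is exchangeable, and each $Y_i$ has law $\pi$. For a mean-zero function $g$, we compute the second moment of $\sum_ig(Y_i)$ in two ways, by exchangeability and by conditioning on $s_0$:

$$r\|g\|^2+r(r-1)\,\mathrm{Cov}\big(g(Y_1),g(Y_2)\big)=r\langle g,Qg\rangle+r^2\kappa^2\langle g,\Pi g\rangle.$$

Since $d=r-1$, this gives $\mathrm{Cov}(g(Y_1),g(Y_2))=\kappa^2\langle g,(\Pi-D)g\rangle$. Polarization completes the proof. □

**Theorem 4.4.** *For every $\epsilon>0$ there are $\gamma>0$ and $d_0$ with the following property. Let $G$ be a $(\gamma,N)$-sparse graph with maximum degree at most $d$, where $d\ge d_0$, and let $1\le t\le\gamma^2N/20$. Then there is a pseudo-expectation of level $t$ with*

$$\tilde{\mathbb E}p_G\ge\Big(\frac12+\frac{1-\epsilon}{\sqrt d}\Big)|E|.$$

**Proof.** Choose $R$ and $\kappa$ with $\kappa^4(1-1/R)>1-\epsilon$, and put $L=2R$ and $\gamma=1/(15L)$. For large $d$, Lemmas 4.1 and 4.3 give an $L$-nilpotent rule of arity $d+1$. Let $\tilde{\mathbb E}$ be the functional of Theorem 3.3.

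Let $\sigma_v$ be the value of $\sigma$ on the reading at $v$ of its pendant edge, and substitute $x_v=(1+\sigma_v)/2$. A polynomial of degree at most $t$ in $x$ becomes a member of $\mathcal P_t$. So we obtain a pseudo-expectation of level $t$.

For $uv\in E$, the set $\{u,v\}$ is closed by Lemma 3.1. Hence $\tilde{\mathbb E}[\sigma_u\sigma_v]=\mathbb E[\sigma_uf_u\,\sigma_vf_v]$. Integrate every variable except that of $uv$. The two factors become $M\sigma$ evaluated at the two readings of $uv$. By Lemma 4.1,

$$\tilde{\mathbb E}[\sigma_u\sigma_v]=\langle M\sigma,JM\sigma\rangle\le-\frac{2(1-\epsilon)}{\sqrt d}$$

for large $d$. Since $p_G=\sum_{uv\in E}(1-\sigma_u\sigma_v)/2$, the theorem follows. □

**Remark 4.5.** The separating functional of Park and Hong [19] for complete graphs is built from the moments of sampling without replacement. Among $r$ exchangeable variables, such sampling produces the most negative pair correlation possible, $-1/(r-1)$. The condition $Q\succeq0$ expresses the same limit. It is this limit that fixes the scale $\rho\approx1/\sqrt d$ and leads to the eigenvalue bound.

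## 5. Rank and error on random graphs

We first record a standard estimate.

**Lemma 5.1.** *Fix $0<\gamma<1$ and $d\ge3$, and put $N=\lfloor n/(\mathrm e\,d\,(2\mathrm e^2d)^{2/\gamma})\rfloor$. With high probability, a random graph of degree $d$ satisfies $e(X)\le(1+\gamma/2)|X|$ for all $X$ with $|X|\le N$.*

**Proof.** For regular graphs we may use the configuration model, which gives a simple graph with probability bounded away from zero [4]. Let $|X|=k\le N$ and $j=\lfloor(1+\gamma/2)k\rfloor+1$.

There are at most $(dk)^2/2$ pairs of half-edges inside $X$. Any $j$ given pairs are all present with probability at most $(2/(dn))^j$. So $e(X)\ge j$ has probability at most $(\mathrm e\,dk^2/(jn))^j\le(\mathrm e\,dk/n)^j$. The same bound holds in $G(n,d/n)$.

Summing over $X$, the failure probability is at most

$$\sum_{k=1}^N\Big[\mathrm e^2d\Big(\frac{\mathrm e\,dk}n\Big)^{\gamma/2}\Big]^k.$$

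Each bracket is at most $1/2$, and tends to zero for fixed $k$. Hence the sum tends to zero. □

**Theorem 5.2.** *For every $\epsilon>0$ there are $d_0$ and $C$ such that the following holds for each fixed $d\ge d_0$. With high probability, a random graph $G$ of degree $d$ has a pseudo-expectation of level $\lfloor n/d^C\rfloor$ with*

$$\tilde{\mathbb E}p_G\ge\Big(\frac12+\frac{1-\epsilon}{\sqrt d}\Big)|E|.$$

*In particular (2) holds, and with high probability*

$$\Big|\frac{p_t^{\rm las}}{|E|}-\frac12-\frac1{\sqrt d}\Big|\le\frac\epsilon{\sqrt d}\qquad\text{for all }1\le t\le n/d^C.$$

**Proof.** We may assume $\epsilon<1$. Put $\eta=\epsilon/3$, and take $\gamma$ from Theorem 4.4 with $\eta$ in place of $\epsilon$. Let $N$ be as in Lemma 5.1, and put $d'=\lfloor(1+\eta)d\rfloor$ and $g=\lceil4/\gamma\rceil$.

Obtain $G'$ from $G$ by deleting all nodes of degree greater than $d'$ and all nodes on cycles of length at most $g$. The expected number of such cycles is bounded as $n\to\infty$. In the regular model no node has degree greater than $d'$. In $G(n,d/n)$, the fraction of edges incident with such nodes is, with high probability, at most $2\Pr[\mathrm{Poisson}(d)\ge d']+o(1)$. So for large $d$, with high probability, $G'$ retains at least $(1-\eta)|E|$ edges.

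A set of at most $g$ nodes of $G'$ induces a forest. For $g<|X|\le N$, Lemma 5.1 gives

$$e(X)\le(1+\gamma/2)|X|\le(1+\gamma)(|X|-1).$$

Thus $G'$ is $(\gamma,N)$-sparse. Also $\gamma^2N/20\ge n/d^C$ for large $n$, with $C$ depending only on $\epsilon$.

Apply Theorem 4.4 to $G'$ with degree bound $d'$. Extend the pseudo-expectation to $G$ by averaging over independent uniform values of the deleted variables. This preserves nonnegativity on squares, and each deleted edge contributes exactly $1/2$. Therefore

$$\tilde{\mathbb E}p_G\ge\Big(\frac12+\frac{(1-\eta)^2}{\sqrt{(1+\eta)d}}\Big)|E|\ge\Big(\frac12+\frac{1-\epsilon}{\sqrt d}\Big)|E|.$$

The remaining assertions follow from (3), monotonicity in $t$, and Theorem 2.1. □

**Corollary 5.3.** *There is an absolute constant $C$ such that, for every sufficiently large fixed $d$, a random graph of degree $d$ satisfies with high probability*

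$$p_t^{\rm han}\ge p_t^{\rm las}\ge\Big(1+\frac{0.47}{\sqrt d}\Big)\mathrm{OPT}\qquad\text{for all }2\le t\le n/d^C.$$

*In particular, both ranks lie between $n/d^C$ and $n$.*

**Proof.** Combine Theorems 2.1 and 5.2 with a small fixed $\epsilon$, and use $2(1-P_*)>0.47$. □

The lower bound also applies to branch-and-bound. Consider a binary tree in which each internal node fixes one variable to $0$ or $1$. We say that the tree *proves the bound $\lambda$ at level $k$* if, at every leaf, the level-$k$ Lasserre bound for the restriction of $p_G$ is at most $\lambda$. This includes trees whose leaves use level-$k$ Handelman bounds.

**Corollary 5.4.** *For every $0<\epsilon<1$ and every sufficiently large fixed $d$, there is $\delta>0$ such that the following holds with high probability for a random graph of degree $d$. Every tree that proves the bound $\lambda=\big(\frac12+\frac{1-\epsilon}{\sqrt d}\big)|E|$ at a level at most $\delta n$ has at least $2^{\delta n}$ leaves.*

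**Proof.** Apply Theorem 5.2 with $\eta=\epsilon/10$ in place of $\epsilon$. Let $t=\lfloor n/d^C\rfloor$ and $k=\lfloor t/2\rfloor$. Flip each variable independently with probability $\eta$ and average over the flips. This gives a pseudo-expectation $\tilde{\mathbb E}'$ of level $t$. Since $(1-2\eta)^2(1-\eta)\ge1-\epsilon/2$, it satisfies

$$\tilde{\mathbb E}'p_G\ge\lambda+\frac{\epsilon|E|}{2\sqrt d}. \tag{22}$$

Let $\chi$ be the indicator of a subcube that fixes $k$ variables. Its average over the flips is a function of those variables bounded by $(1-\eta)^k$. A nonnegative function of $k$ variables belongs to $\Sigma_k$, so $\tilde{\mathbb E}'\chi\le(1-\eta)^k$.

Take a tree with $\Lambda$ leaves that proves $\lambda$ at level $k$, and truncate it at depth $k$. The indicators $\chi$ of the leaves of the truncated tree sum to $1$, and each has $\tilde{\mathbb E}'\chi\ge0$.

At an original leaf, $\chi(\lambda'-p_G)\in\Sigma_t$ for every $\lambda'>\lambda$. At each of the at most $\Lambda$ new leaves,

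$$\chi(|E|-p_G)=\sum_{uv\in E}\big(\chi\cdot(1-x_u-x_v)\big)^2\in\Sigma_t.$$

Hence $\tilde{\mathbb E}'p_G\le\lambda+|E|\Lambda(1-\eta)^k$. Together with (22), this gives $\Lambda\ge\frac{\epsilon}{2\sqrt d}(1-\eta)^{-k}$, which proves the corollary. □

**Remark 5.5.** The degree must be large in terms of $\epsilon$, and the fraction $d^{-C}$ decreases with $d$. The argument therefore does not cover small degrees, such as random cubic graphs, or dense graphs. For the Handelman hierarchy it gives a lower bound on the error, but not its exact value.
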